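# The Convergence Rate of Keyword Selection Under Many Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser chooses a set of keywords in each period, faces $d$ budget constraints, and observes only the clicks she pays for. With one budget, she can rank the keywords in advance and learn a cutoff. With several, the ranking itself depends on the unknown traffic. We show that fast learning does not require a ranking. Assume that profits and costs per click are known, that traffic is stationary and independent across keywords and periods, and that no keyword uses much more than a $1/k$ share of any budget. Let $H\ge1$ be the largest ratio of total demand to budget, and let $\Gamma$ be the spread of the profit-to-cost ratios. Our algorithm earns a fraction
$$1-O\big(\sqrt{\ln(d\Gamma k)/k}\big)-O\big((1+\ln H)/T\big)$$
of the optimal profit over $T$ periods. The last term involves neither the number of keywords nor the number of budgets. We also prove a lower bound for all policies. For large $k$, over instances with $\ln(d\Gamma k)\le k^{1/4}$, and with $1/\epsilon$ and $\log_kH$ between a constant and $k^{1/16}$, it takes $\Theta(\epsilon^{-1}\log_kH)$ periods to reach a $1-\epsilon$ fraction of the optimum. Finally, we let profits be an unknown function of keyword features, observed with Gaussian noise. For every bounded function class and sufficiently large fixed budgets, the learning time is either $O(\ln H)$ at every additive accuracy or $\Omega(H)$ at some accuracy, and we characterize the two cases.

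## 1 Introduction

A company that advertises on a search engine chooses among millions of keywords and pays when a consumer clicks on one of its ads. Each click can draw on several limited resources. There may be a daily budget for the account, further budgets for regions and product lines, and limits on inventory or sales staff. The company does not know how many clicks a keyword will attract. If it selects many keywords in order to find out, a budget runs out early and the rest of that day's demand goes unobserved.

Rusmevichientong and Williamson [18] studied this problem with one budget. They argued that a useful algorithm must converge long before it could try each keyword, and that a small bias is an acceptable price for this speed. Their algorithm sorts keywords by profit-to-cost ratio and learns how long a prefix the budget can support. This method depends on having a single constraint. With two or more, the value of a keyword depends on the shadow prices of the resources, which depend on the unknown traffic.

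We ask how far such fast learning extends. The relevant quantity turns out to be the *market size* $H$, the factor by which selecting every keyword would oversubscribe the tightest budget. We assume independent and stationary traffic, and keywords that each use at most about a $1/k$ share of any budget. We obtain three results.

1) **Known profits.** For arbitrary packing constraints, the total loss from not knowing the traffic is $O(1+\ln H)$ periods' worth of profit, plus a bias of $O(\sqrt{\ln(d\Gamma k)/k})$ per period (Theorem 1). Here $d$ is the number of budgets and $\Gamma$ is the spread of the profit-to-cost ratios. A step size trades a larger bias for faster convergence.

2) **A lower bound.** When budgets are large and numerous, every policy needs $\Omega(\epsilon^{-1}\log_kH)$ periods to come within a factor $1-\epsilon$ of the optimum, even in a single period (Theorem 2). This matches Theorem 1 up to a constant factor in the range given in Corollary 2.

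3) **Unknown profits.** Suppose the profit-to-cost ratio belongs to a known class of bounded functions of keyword features and is observed with Gaussian noise. We characterize the classes for which learning time remains logarithmic in $H$ once budgets are large enough. For all other classes, it is at least linear in $H/k$ (Theorem 3).

Our algorithm keeps a selection probability for each keyword and multiplies it, once per period, by a factor that compares the keyword's profit with its shadow cost. The difficulty is that these probabilities must move by constant factors while all $d$ budgets remain satisfied, and $d$ may far exceed the number of clicks observed. We handle this by replaying each period's clicks in a random order and fixing each keyword's new probability before reading its own clicks.

The problem is related to bandits with knapsacks [5]. For semi-bandit feedback and a budget $B$ over the whole horizon, Sankararaman and Slivkins [19] obtain regret $\tilde O(\sqrt N)(\mathrm{OPT}/\sqrt B+\sqrt{T+\mathrm{OPT}})$ with $N$ items. Their model does not assume known profits per click, and their bound is polynomial in $N$. Online packing algorithms [1, 8, 11] have no such dependence, but they make a new decision after every arrival. Width-independent methods for packing programs, such as [21], take small steps and have iteration bounds of order $\epsilon^{-2}$ or more.

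The closest precedent for our rate is the reweighting method of Clarkson [7]. Ahn and Guha [2] and Assadi [4] use adaptive sampling to approximate maximum matchings in $O(\epsilon^{-1}\log n)$ rounds. Their samples are larger than the number of vertices, and need be neither feasible nor profitable. In our setting the sample is the decision, so it must be both. Our update is a form of the exponential multiplier method [20]. Its prices come from multiplicative weights in a random order, as in [1, 11], with a restart at the midpoint as in [16]. Our lower bound uses the idea of pointer chasing [17]. Diakonikolas and Kornowski [9] prove lower bounds for packing programs in a different model, based on matrix-vector products. The condition in Theorem 3 is a one-sided variant of the star number [10, 12]. We know of no earlier guarantee for this problem with several budgets whose convergence term is free of both $N$ and $d$ and logarithmic in $H$.

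Section 2 describes the model. Section 3 presents the algorithm, Section 4 the lower bound, and Section 5 the case of unknown profits. Proofs appear in the appendix.

## 2 Problem Formulation

There are $N$ keywords and $d$ budgets, each scaled to 1 and renewed every period. A click on keyword $i$ has expected profit $\pi_i$ and a nonzero cost vector $c_i=(c_{i1},\dots,c_{id})\ge0$. The costs are known, and so are the profits until Section 5.

Let $X_i^t$ be the number of *potential clicks* on keyword $i$ in period $t$, that is, the clicks it would receive if its ad were always shown. These variables are independent over $i$ and $t$. The distribution of $X_i^t$ is unknown, does not depend on $t$, and has mean $q_i$. Within a period, potential clicks may arrive in any order.

Before period $t$, a policy selects a set $A_t$ of keywords, possibly at random. A potential click on $i\in A_t$ is *served* if every remaining balance covers its cost. The policy observes only the served clicks and their times. Let $Z_t$ be the sum of $\pi_i$ over the clicks served in period $t$.

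For $s\in[0,1]^N$ and a vector $v$ of values per click, define
$$L_j(s)=\sum_iq_is_ic_{ij},\qquad L(s)=\max_jL_j(s),\qquad P_v(s)=\sum_iv_iq_is_i .$$
Our benchmark is
$$Z^{LP}=\max\{P_\pi(s):s\in[0,1]^N,\ L(s)\le1\}.$$
The expected numbers of served clicks give a feasible solution of this program. Hence $E[Z_t]\le Z^{LP}$ for every policy, even one that knows the traffic and changes its selection during the period.

**Assumption 1**

(a) The market size $H=L(1,\dots,1)$ is at least 1.

(b) Profits are scaled so that $\|c_i\|_\infty\le\pi_i\le\Gamma\|c_i\|_\infty$ for all $i$.

(c) There is a known $k\ge3$ such that, for all $i$ and $j$, we have $c_{ij}\le1/k$, and $Y=c_{ij}X_i^t$ satisfies $E[Y^2e^{kY}]\le3E[Y]/k$.

### 2.1 Discussion of Assumption 1

Part (a) says that the budgets matter. The algorithm does not need to know $H$. Part (b) only defines $\Gamma$, once unprofitable keywords are discarded.

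Part (c) says that keywords are small. Its moment condition holds whenever $Y\le1/k$. For Poisson counts with mean $q$ and cost $c$, we have $E[Y^2e^{kY}]=c^2(a+a^2)e^{a-q}$, where $a=qe^{kc}$. The condition therefore also holds in either of the cases
$$c\max\{1,q\}\le\frac1{3k},\qquad\text{or}\qquad c\le\frac1k\ \text{ and }\ q\le\frac1{50}.\tag{1}$$
By Jensen's inequality, part (c) gives $q_ic_{ij}\le3/k$. Thus $H\le3N/k$, and in particular $N\ge k/3$.

In [18], costs are at most $1/k_0$ and expected query counts are at most $k_0^\alpha$. If the number of queries is Poisson and these bounds hold for all keywords, that model is our case $d=1$ with $k=k_0^{1-\alpha}/3$. The analysis in [18] also permits other distributions for the number of queries, and needs the bounds only for the leading keywords. We do not cover those variants.

## 3 Unknown Traffic with Known Expected Profits

### 3.1 An Adaptive Algorithm

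Figure 1 describes the algorithm. We take $N$ to be even, adding a keyword with no traffic if necessary.

---

**PRICED REWEIGHTING**

- INITIALIZATION: Choose a step size $F\ge e$. Set $s_i=1$ for all $i$, and let
$$G=d\Gamma k,\qquad\delta=6\sqrt{\frac{F\ln G}{k}},\qquad\beta=\frac{\delta k}{3F}.$$

- DESCRIPTION: In each period $t$:

  1) Include each keyword $i$ in $A_t$ independently with probability $s_i$. Let $V_i$ be its number of served clicks. The period is *saturated* if some balance ends below $1/k$.

  2) *Retreat.* If the period is saturated, or is the first unsaturated period, replace $s$ by $s/F$.

  3) *Sweep.* Otherwise, list all keywords in a uniformly random order and cut the list into two halves. At the start of each half, set the prices to $y_j=1/d$. For each keyword $i$ in turn, set
  $$s_i'=\min\left\{1,\ s_iF^{\,1-c_i\cdot y/\pi_i}\right\},$$
  and then, for every $j$,
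  $$y_j\leftarrow y_j\left(1+\beta\,\frac{s_i'}{s_i}\,V_ic_{ij}\right)e^{-\beta(1-4\delta)/N}.$$
  Finally, replace $s$ by $s'$.

*Figure 1: The* PRICED REWEIGHTING *algorithm.*

---

The quantity $(s_i'/s_i)V_ic_{ij}$ is an unbiased estimate of what keyword $i$ will demand from budget $j$ in the next period. A price rises when these estimates run ahead of a uniform spending plan. Each period takes $O(Nd)$ arithmetic operations. The following theorem is proved in Appendix A.

**Theorem 1** *Under Assumption 1, if $\delta\le1/20$, then for every $T\ge1$ the algorithm satisfies*
$$\frac{\sum_{t=1}^TE[Z_t]}{T\,Z^{LP}}\ \ge\ 1-18\delta-\frac{3\log_FH+10}{T}.$$

### 3.2 Discussion of Theorem 1

**Dependence on the Problem Size.** The number of keywords does not appear in the bound. The number of budgets enters only through a logarithm in the bias, so $d$ may be exponential in a power of $k$. No gap or nondegeneracy condition is needed. We have not optimized the constants, which are large.

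**Bias and Convergence Rate.** With $F=e$, the bias is $O(\sqrt{\ln G/k})$. A loss of order $k^{-1/2}$ relative to $Z^{LP}$ is unavoidable even with known traffic: consider one budget that pays for $k$ clicks, and Poisson demand with mean $k$. Taking $F$ to be a power of $k$ raises the bias and reduces $\ln H$ to $O(\log_kH)$.

For comparison, the one-budget guarantee in [18] has bias of order $k^{-1/3}$ in our notation. Its convergence term is polynomial in the length of the selected prefix.

**Choosing Bids.** The same method can set bids when prices are unknown. Suppose the potential clicks on each keyword are divided into finitely many price levels, each with a known profit and cost vector. A bid wins all levels up to a chosen one, as in a second-price auction, and a served click reveals its level. The vectors of counts are independent across keywords and periods, and stationary.

**Corollary 1** *Suppose that Assumption 1(a) and (b) hold with levels in place of keywords, and that each keyword's total potential cost in a period is at most $1/k$ of every budget. Suppose also that, within a keyword, each coordinate of cost divided by profit is nondecreasing in the level. Then a policy that submits one random bid per keyword per period achieves the bound of Theorem 1, with $Z^{LP}$ computed over levels.*

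## 4 A Lower Bound on the Convergence Rate

Theorem 1 reaches accuracy $\epsilon$ after a time proportional to the product of $1/\epsilon$ and $\log_FH$. One might hope to locate a good set first, in time logarithmic in $H$, and then keep it. The next theorem rules this out. Its proof appears in Appendix B.

**Theorem 2** *Let $m\ge2$, $R\ge16$ and $k\ge40m^2R^2$ be integers. There are profits and costs, with $\Gamma=1$ and $\ln d=O(mR^2\ln k)$, for which the following holds. For every policy, there is Poisson traffic satisfying Assumption 1 with $H\le k^{R+3}$ such that*
$$E[Z_t]\le\left(1-\frac1{6m}\right)Z^{LP}\qquad\text{for every }t\le\frac{mR}{256},$$
*while some fixed set of keywords has expected profit at least $(1-\frac1{2\sqrt k})Z^{LP}$ per period.*

The instance hides a path through $m$ layers of keywords. Background traffic conceals each step until the previous step has been found. Decoys with widely different volumes then delay its discovery by about $R$ further periods.

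**Corollary 2** *Let $k$ be a sufficiently large integer, $k^{-1/16}\le\epsilon\le1/24$, and $19\le\log_kH_0\le k^{1/16}$. Consider all instances satisfying Assumption 1 with $H\le H_0$ and $\ln(d\Gamma k)\le k^{1/4}$. The smallest $T$ for which a policy can guarantee average expected profit $(1-\epsilon)Z^{LP}$ over the first $T$ periods is*
$$\Theta\left(\frac{\ln H_0}{\epsilon\ln k}\right).$$

*Proof:* For the upper bound, take $F=k^{1/4}$ in Theorem 1, so that $18\delta\le108k^{-1/4}\le\epsilon/2$. For the lower bound, take $m=\lfloor1/(12\epsilon)\rfloor$ and $R=\lfloor\log_kH_0\rfloor-3$ in Theorem 2. Then $1/(6m)\ge2\epsilon$ and $\ln d=O(k^{3/16}\ln k)$. ∎

## 5 An Extension to Unknown Expected Profits

In [18], unknown profits are modeled as a linear function of known features. The guarantee there depends on the gaps between profit-to-cost ratios, and assumes that certain designated keywords receive enough clicks. We now determine which structural assumptions permit fast learning when any keyword may turn out to have no traffic.

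**Assumption 2** Assumption 1(a) and (c) hold, and $c_{i1}>0$ for all $i$. Keyword $i$ has a known feature $z_i\in\mathcal Z$, and $\pi_i=c_{i1}\theta(z_i)$. The unknown function $\theta$ belongs to a known class $\mathcal F$ of functions from $\mathcal Z$ to $[0,1]$. Each served click on $i$ reveals $\theta(z_i)$ plus independent standard normal noise.

Thus $\theta$ is the profit per unit of the first budget, and $Z^{LP}\le1$.

**Definition 1** *An $(\epsilon,\gamma)$-needle system of size $n$ consists of points $z_1,\dots,z_n\in\mathcal Z$, functions $f_1,\dots,f_n\in\mathcal F$, and a level $\lambda$ such that*
$$f_a(z_a)\ge\lambda+\epsilon\quad\text{for all }a,\qquad|f_a(z_b)-\lambda|\le\gamma\quad\text{for all }a\ne b.$$
*The class* hides needles with gap $\epsilon$ *if such systems exist for every $n$ and every $\gamma>0$.*

**Theorem 3** *Under Assumption 2:*

*(a) Suppose $\mathcal F$ does not hide needles with any positive gap. For every $\epsilon\in(0,1)$, there are a constant $C=C(\epsilon,\mathcal F)$ and a policy such that, whenever $k\ge C\ln(2d)$,*
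$$\frac1T\sum_{t=1}^TE[Z_t]\ \ge\ Z^{LP}-\epsilon-\frac{5\ln H+16}{T}\qquad\text{for all }T\ge1.$$

*(b) Suppose $\mathcal F$ hides needles with gap $\epsilon>0$. For all integers $k\ge3$ and $H\ge8k$ and every policy, there is a one-budget instance of market size $H$ with $E[Z_t]\le Z^{LP}-\epsilon/2$ for all $t\le H/(8k)$.*

The proof appears in Appendix C. We make no claim about the running time of the policy in (a).

Linear functions of $Q$ features fall under (a). Indeed, the matrix $(f_a(z_b)-\lambda)$ has rank at most $Q+1$, and it is strictly diagonally dominant when $n\gamma<\epsilon$. Nondecreasing functions of a known score also fall under (a), since the point with the lowest score cannot be a needle. In contrast, the $[0,1]$-valued positive parts of affine functions on a circle fall under (b), although they have only three parameters.

# Appendix

## A Proofs of Results in Section 3

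We analyze a more general sweep, which Appendix C also uses. Fix weights $0<w_i\le\Gamma\|c_i\|_\infty$. Let $v_i^t\in[0,w_i]$ be values determined before period $t$, and let the sweep set
$$s_i'=\min\{1,\ s_iF^{(v_i^t-c_i\cdot y)/w_i}\}.$$
Figure 1 is the case $v^t=w=\pi$. Apart from the bound on $w$, we assume only Assumption 1(a) and (c), and $\delta\le1/20$. Define
$$U=\max\Big\{1,\ \max_{L(s)\le1}P_w(s)\Big\}\le d\Gamma,\qquad\eta=\ln F,\qquad p=G^{-4}.$$
Note that $\beta\delta=12\ln G$ and $k\ge14400F\ln G$. Fix any $s^*\in[0,1]^N$ with $L(s^*)\le1$. Call $s$ *safe* if $L(s)\le1-2\delta$.

Lemmas 1 to 4 concern one period, conditioned on the past. For the analysis, redefine $V_i=\mathbf 1(i\in A_t)X_i^t$, and let $C_j=\sum_iV_ic_{ij}$. A click is refused only when some balance is below $1/k$. Hence the period is saturated exactly when some $C_j>1-1/k$, and otherwise the two definitions of $V_i$ agree.

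We imagine running the sweep on $V$ in every period, including those in which the algorithm retreats. Let $y^{(i)}$ be the prices used for keyword $i$, and let $\Phi^{(i)}$ be their sum. Put $g_i=s_i'/s_i$ and $u_i=c_i\cdot y^{(i)}/w_i$. Since $xF^{-x}\le1$ for $x\ge0$,
$$F^{-u_i}\le g_i\le F^{1-u_i},\qquad u_ig_i\le F,\qquad u_ig_i\le g_i+1.\tag{2}$$
Define three shadow costs:
$$\hat K=\sum_iV_ig_i\,c_i\cdot y^{(i)},\qquad K=\sum_iq_is_i'\,c_i\cdot y^{(i)},\qquad K^*=\sum_iq_is_i^*\,c_i\cdot y^{(i)}.$$
Because $y^{(i)}$ and $g_i$ are independent of $V_i$, we have $E[\hat K]=E[K]$.

### A.1 Analysis of One Period

The first lemma relates saturation to the expected load.

**Lemma 1** *If $s$ is safe, the period is saturated with probability at most $p$, and $E[Z_t]\ge P_\pi(s)-1/k$ whenever $0\le\pi\le w$. If $L(s)\ge2$, the period is unsaturated with probability at most $e^{-kL(s)/24}$.*

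*Proof:* For $|\omega|\le k$ and $Y\ge0$, we have $e^{\omega Y}\le1+\omega Y+\omega^2Y^2e^{kY}/2$. Assumption 1(c) and independence give
$$E[e^{\omega C_j}]\le\exp\{L_j(s)(\omega+3\omega^2/(2k))\}.$$
For safe $s$, take $\omega=\delta k/3$. This gives $\mathcal P\{C_j>1-\delta\}\le e^{-\delta^2k/6}=G^{-6F}$, and a union bound proves the first claim.

Next, $\sum_i\pi_iV_i\le\Gamma\sum_jC_j$ and $E[C_j^2]\le1+3/k\le4$. By the Cauchy–Schwarz inequality, the expected profit lost to saturation is at most $2d\Gamma\sqrt p\le1/k$.

If $L_j(s)\ge2$, take $\omega=-k/6$. This gives $\mathcal P\{C_j\le1\}\le e^{k/6-kL_j(s)/8}\le e^{-kL_j(s)/24}$. ∎

The next lemma holds for every order of the keywords.

**Lemma 2** *In an unsaturated period, the sum of the prices never exceeds $G$, we have $K^*\le G^2$, and*
$$\frac{1-4\delta}{N}\sum_i\Phi^{(i)}\le\hat K+\frac2\beta+\frac2N .$$

*Proof:* Consider one half. Let $\Phi_n$ be the sum of the prices before its $n$th step, let $a_n$ be that step's term in $\hat K$, and let $\gamma=\beta(1-4\delta)/N$. Then $\Phi_1=1$ and $e^\gamma\Phi_{n+1}=\Phi_n+\beta a_n$.

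By (2), $\hat K\le F\sum_iw_iV_i\le Fd\Gamma$. Thus $\Phi_n\le1+\beta Fd\Gamma=1+\delta G/3\le G$. It follows that $K^*\le G\sum_jL_j(s^*)\le G^2$.

Summing the recursion gives
$$\beta\sum_{n=1}^{N/2}a_n=(e^\gamma-1)\sum_{n=2}^{N/2+1}\Phi_n+\Phi_{N/2+1}-1\ \ge\ \gamma\sum_{n=1}^{N/2}\Phi_n-\gamma-1.$$
Divide by $\beta$ and add the two halves. ∎

We now show that a sweep respects all budgets under the true traffic.

**Lemma 3** *For any $s$, the probability that the period is unsaturated and $s'$ is unsafe is at most $p$.*

*Proof:* Fix the order and a budget $j$, and let $W_i=g_iV_ic_{ij}$. Given the counts of the earlier keywords, $W_i$ has mean $\mu_i=q_is_i'c_{ij}$ and second moment at most $3F\mu_i/k$. Using $(1+x)^{-1}\le1-x+x^2$ and $3F\beta/k=\delta$, the conditional mean of $(1+\beta W_i)^{-1}$ is at most $e^{-\beta(1-\delta)\mu_i}$. Therefore
$$M_j=\frac{\exp\{\beta(1-\delta)L_j(s')\}}{\prod_i(1+\beta W_i)}$$
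has expectation at most 1. With probability at least $1-p$, we have $M_j\le G^5$ for all $j$.

In an unsaturated period, $y_j$ starts each half at $1/d$ and ends it at no more than $G$. Hence $\prod_i(1+\beta W_i)\le(dG)^2e^{\beta(1-4\delta)}$. Together these bounds give
$$\beta(1-\delta)L_j(s')\le\beta(1-4\delta)+9\ln G\le\beta(1-3\delta),$$
so $L_j(s')\le1-2\delta$. ∎

The last lemma shows that the prices charge $s^*$ little more than they charge $s'$.

**Lemma 4** *Let $s$ be safe, and let $\mathcal R$ be the event that the period is unsaturated and $s'$ is safe. Then $E[\mathbf 1(\mathcal R)(K^*-K)]\le16\delta U$.*

*Proof:* Let $b_i=q_is_i^*c_i$. Its coordinates lie in $[0,3/k]$, and $\sum_ib_{ij}\le1$. Condition on an unsaturated $V$, so that only the order is random.

Fix a position in the list. Let $J$ contain all keywords except those appearing earlier in the same half. It is a uniformly random set of a fixed size $|J|>N/2$. Given those earlier keywords in order, the prices are determined and the current keyword is uniform on $J$. The conditional mean of $b_i\cdot y^{(i)}$ is therefore at most $\psi/N$ times the current sum of the prices, where
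$$\psi=\frac N{|J|}\max_j\sum_{i\in J}b_{ij}\le2.$$
Chernoff's bound applies to sampling without replacement [13, Theorem 4], and gives
$$\mathcal P\{\psi>1+\delta\}\le d\,e^{-\delta^2k/18}=dG^{-2F}\le p.$$
Sum over positions and apply Lemma 2:
$$E[K^*\mid V]\le\frac{1+\delta}NE\Big[\sum_i\Phi^{(i)}\,\Big|\,V\Big]+2Gp\le(1+7\delta)E[\hat K\mid V]+\delta.$$
Here we used $(1+\delta)/(1-4\delta)\le1+7\delta$, $2/\beta\le\delta/6$, and $2/N\le6/k\le\delta/100$. It follows that $E[\mathbf 1(\mathcal R)K^*]\le(1+7\delta)E[K]+\delta$.

By (2), $K\le FP_w(s)\le FU$ always, and $K\le P_w(s')+P_w(s)\le2U$ on $\mathcal R$. By Lemmas 1 and 3, $\mathcal R$ fails with probability at most $2p$. The quantity in the lemma is thus at most $14\delta U+2(1+7\delta)pFU+\delta\le16\delta U$. ∎

### A.2 Combining the Periods

Let $s^t$ be the vector used in period $t$. Call period $t$ *regular* if the algorithm sweeps and both $s^t$ and $s^{t+1}$ are safe. Call any other sweep *faulty*.

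**Proposition 1** *Among the first $T$ periods, the expected number that are not regular is at most $\log_FH+3+5pT$. Moreover,*
$$E\sum_{t\le T\text{ regular}}\big(P_{v^t}(s^*)-P_{v^t}(s^{t+1})\big)\le U\,(2\log_FH+6+17\delta T).$$

*Proof:* We first count faulty sweeps. By Lemma 3, at most $pT$ sweeps end unsafe, in expectation. Retreats preserve safety, so a sweep can begin unsafe only if the previous sweep ended unsafe or it is the first sweep.

In the latter case, the first unsaturated period had load greater than $F(1-2\delta)>2$. Until that period, the loads are $H,H/F,H/F^2,\dots$. By Lemma 1, this case has probability at most $\sum_{r\ge0}e^{-kF^r/12}\le p$. The expected number of faulty sweeps is therefore at most $3pT$.

We next count retreats. Let $h(s)$ be the least integer $h\ge0$ for which $s/F^h$ is safe. Initially $h\le\log_FH+2$. A retreat from an unsafe vector lowers $h$ by one. A sweep raises $h$ by at most one, and does so only if it ends unsafe. By Lemma 1, the expected number of retreats from safe vectors is at most $1+pT$. The expected number of retreats is thus at most $\log_FH+3+2pT$. This proves the first claim.

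For the second claim, define
$$\Psi_t=\sum_iw_iq_is_i^*\ln\frac1{s_i^t}+\mathbf 1(s^t\text{ is safe})\,P_w(s^t).$$
Then $\Psi_t\ge0$, and $\Psi_1=0$ because $H\ge1$.

In a sweep, let $\zeta_i=\eta(v_i^t-c_i\cdot y^{(i)})/w_i$. Either $\ln g_i=\zeta_i$, or $\ln g_i<\zeta_i$ and $s_i'=1\ge s_i^*$. In both cases,
$$\zeta_i(s_i^*-s_i')\le(s_i^*-s_i')\ln g_i\le s_i^*\ln g_i+s_i-s_i'.$$
Multiply by $w_iq_i/\eta$ and sum over $i$. In a regular period this gives
$$P_{v^t}(s^*)-P_{v^t}(s^{t+1})\le\frac{\Psi_t-\Psi_{t+1}}\eta+K^*-K.\tag{3}$$

A retreat raises $\Psi$ by at most $\eta U+U\le2\eta U$. By (2) and Lemma 2, a faulty sweep raises it by at most $\eta K^*+U\le2\eta G^2$. Summing (3) and applying Lemma 4, we obtain the bound
$$2U(\log_FH+3+2pT)+6G^2pT+16\delta UT.$$
The claim follows because $4p+6G^2p\le\delta$. ∎

**Proof of Theorem 1.** Take $v^t=w=\pi$, and let $s^*$ attain $Z^{LP}$. By Assumption 1(a) and (b), the vector $(1/H,\dots,1/H)$ is feasible and has profit at least 1. Hence $U=Z^{LP}$.

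If period $t$ is regular, Lemma 1 bounds the expected loss in period $t+1$ by $P_\pi(s^*)-P_\pi(s^{t+1})+1/k$. Every other period, including the first, loses at most $Z^{LP}$. By Proposition 1 with horizon $T-1$, the total expected loss is at most
$$Z^{LP}\big(3\log_FH+10+(17\delta+5p+1/k)T\big).$$
Finally, $5p+1/k\le\delta$. ∎

**Proof of Corollary 1.** Keep one probability for each level. In a sweep, update all levels of a keyword using the same prices. Then update the prices once, replacing $g_iV_ic_{ij}$ by its sum over the levels.

By the monotonicity hypothesis, the probabilities remain nonincreasing in the level. They can therefore be implemented by drawing one uniform number per keyword and bidding for the levels whose probability exceeds it.

The probabilistic steps above use only the totals for each keyword, which remain independent. A keyword's contribution to $C_j$ is at most $1/k$, as are the coordinates of $b_i$. Also $W_i\le F/k$, which gives the second-moment bound in Lemma 3. Inequality (2) and the inequality preceding (3) hold for each level. The proof therefore applies with sums taken over levels. ∎

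## B Proof of Theorem 2

### B.1 The Instance

Let $M=k^{R+4}$ and $T=\lfloor mR/256\rfloor$. Each of $m$ layers contains an *edge* $(a,b)$ for every $a,b\in[M]$. We call $a$ its tail and $b$ its head. Each edge consists of $100k^{R+3}$ keywords, which share its traffic equally. Every click has profit $1/k$. There are two kinds of budgets.

- Each layer has a budget, from which each of its clicks uses $1/k$.
- For each $\ell<m$ and each $D\subseteq[M]$ with $|D|\le20mR$, there is a *link budget* of $3k$ units. A click in layer $\ell$ uses two units if its head is in $D$, and one otherwise. A click in layer $\ell+1$ uses one unit if its tail is in $D$, and two otherwise.

Thus $\Gamma=1$ and $\ln d=O(mR^2\ln k)$.

Periods have length 1, and traffic is a sum of independent Poisson *streams*, chosen at random as follows. Let $\kappa_0=1$, and let $\kappa_1,\dots,\kappa_m$ be independent and uniform on $[M]$.

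- Every edge in layers $2,\dots,m$ has a *background stream* of rate $k^{-(R+5)}$.
- Layer $\ell$ has a *path stream* of rate $k$ on $(\kappa_{\ell-1},\kappa_\ell)$.
- For each layer $\ell$, draw an independent Poisson point process on $[M]\times[0,R]$, with intensity equal to the uniform distribution times Lebesgue measure. Each point $(b,\xi)$ gives a *decoy stream* of rate $k^{1+\xi}$ on $(\kappa_{\ell-1},b)$.

Path and decoy streams are called *planted*. Let $\mathcal A$ be the event that there are fewer than $20mR$ decoys. By Markov's inequality, $\mathcal P\{\mathcal A\}\ge19/20$. On $\mathcal A$, each layer has total rate at most $2k^{R+3}$. Hence $1\le H\le k^{R+3}$, and Assumption 1(c) holds by (1).

If only path edges are selected, the link budgets are implied by the layer budgets. Therefore $Z^{LP}=m$. This selection has expected profit at least
$$\frac mk\,E\min\{\mathrm{Poisson}(k),k\}\ge m\Big(1-\frac1{2\sqrt k}\Big).$$

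Let $D_\ell$ be the set of heads of the planted streams in layer $\ell$. Let $\mathcal B$ be the event that, during the first $T$ periods, no layer $\ell+1$ has a potential background click with tail in $D_\ell$. The expected number of such clicks is at most $m(R+1)T/k\le1/20$. Thus $\mathcal P\{\mathcal B\}\ge19/20$.

**Lemma 5** *On $\mathcal A\cap\mathcal B$, any period $t\le T$ that serves no planted click in layer $m$ has $Z_t\le m-1/3$.*

*Proof:* Let $k-e_\ell$ be the number of clicks served in layer $\ell$, and let $x_\ell$ of them be planted. Then $x_1=k-e_1$ and $x_m=0$. The link budget for $(\ell,D_\ell)$ gives
$$(k-e_\ell)+x_\ell+2(k-e_{\ell+1})-x_{\ell+1}\le3k.$$
Hence $x_\ell-x_{\ell+1}\le e_\ell+2e_{\ell+1}$. Summing over $\ell<m$ gives $k\le3\sum_\ell e_\ell$. ∎

### B.2 The Time Needed to Follow the Path

Fix a policy. In the *delayed process*, the planted streams of layer 1 are on from the start. Those of layer $\ell+1$ are switched on when the path stream of layer $\ell$ is first served. Let $\mathcal D_\ell$ be the delayed process with the path stream of layer $\ell$ deleted. It is independent of $\kappa_\ell$ and of the planted streams of later layers.

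All these processes use the same arrival times and the same randomness for the policy. The *exposure* of an edge is the time integral of the fraction of its keywords that are selected, counted only while the balances cover its cost.

**Lemma 6** *The actual and delayed processes agree through period $T$ with probability at least $19/20$.*

*Proof:* They can first differ only when a planted stream of some layer $\ell\ge2$, not yet switched on, has a potential click that would be served. Until layer $\ell$ is switched on, the delayed process agrees with $\mathcal D_{\ell-1}$.

In $\mathcal D_{\ell-1}$, layer $\ell$ serves at most $kT$ background clicks. The expected exposure of a uniformly random edge of that layer is therefore at most $kT\cdot k^{R+5}/M^2=Tk^{-(R+2)}$.

The planted streams of layer $\ell$ are independent of $\mathcal D_{\ell-1}$. Each lies on a uniformly distributed edge, independently of its rate, and their expected total rate is at most $(R+1)k^{R+1}$. The probability of a difference is thus at most $m(R+1)T/k\le1/20$. ∎

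Let $\tau=\lfloor R/16\rfloor$. The *window* of layer $\ell$ consists of the rest of the period in which it is switched on, together with the next $\tau-1$ periods. The window is empty if the layer is never switched on. Call the layer *fast* if its path stream is served in the window.

We use the Mecke equation [14, Theorem 4.1]. For a Poisson process $\Pi$ with intensity $\mu$ and a nonnegative function $f$, it states that
$$E\sum_{x\in\Pi}f(x,\Pi)=\int E f(x,\Pi\cup\{x\})\,\mu(dx).$$

**Lemma 7** *In the delayed process, each layer is fast with probability at most $1/4$.*

*Proof:* Add to $\mathcal D_\ell$ one planted stream of rate $k^{1+\xi}$ on the edge $(\kappa_{\ell-1},b)$ of layer $\ell$. Let $\phi(b,\xi)$ be the probability that it is served in the window. The stream has no effect until it is first served. Hence
$$\phi(b,\xi)=E[1-\exp(-k^{1+\xi}\chi_b)],$$
where $\chi_b$ is the exposure of that edge during the window in $\mathcal D_\ell$. In particular, $\phi$ is nondecreasing in $\xi$.

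The layer is fast with probability $M^{-1}\sum_b\phi(b,0)$. By the Mecke equation, the expected number of its decoys served during the window in $\mathcal D_\ell$ is
$$\frac1M\sum_b\int_0^R\phi(b,\xi)\,d\xi\ \ge\ R\cdot\mathcal P\{\text{layer }\ell\text{ is fast}\}.\tag{4}$$

We claim that, in expectation, at most four of these decoys are served for the first time in any one period of the window. Define the *selected rate* of a stream as its rate times the selected fraction of its edge. Each such decoy falls into one of three groups.

1) Its selected rate exceeds the total selected rate of all other streams in the layer. There is at most one such decoy.

2) It is served after the balances have ceased to cover some edge of the layer. At that point, either the layer budget is empty or an adjacent link budget has at most one unit left. Every click in the layer uses at least one unit of every adjacent link budget. So there is at most one such decoy.

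3) Neither case applies. The decoy then supplies one of the first $k$ potential clicks on selected keywords of the layer in this period of the window.

To count the third group, apply the Mecke equation again and add a decoy $(b,\xi)$. If it has not been served earlier, the process so far agrees with $\mathcal D_\ell$. The selected fraction $\sigma_b$ of its edge, and the total selected rate $\nu$ of the other streams, are then those of $\mathcal D_\ell$. They do not depend on $\xi$.

Write $r=\sigma_bk^{1+\xi}$. The decoy can belong to the third group only if $0<r\le\nu$, and then with conditional probability at most $\min\{1,kr/\nu\}$. Moreover,
$$\int_{-\infty}^\infty\mathbf 1(0<r\le\nu)\min\{1,kr/\nu\}\,d\xi\le1+\frac1{\ln k}\le2.$$
This proves the claim. By (4), the layer is fast with probability at most $4\tau/R\le1/4$. ∎

**Proof of Theorem 2.** We have $T\le(m-1)\tau/4$. If layer $m$ is switched on by period $T$, more than three quarters of the first $m-1$ layers must be fast. By Lemma 7 and Markov's inequality, this has probability at most $1/3$.

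Together with Lemmas 5 and 6, this shows that the following event has probability at least $1-1/3-3/20>1/2$: the event $\mathcal A$ holds, and $Z_t\le m-1/3$ for all $t\le T$. Some choice of rates in $\mathcal A$ therefore gives this event conditional probability at least $1/2$. Since $Z_t\le m$ always, those rates give $E[Z_t]\le m-1/6$ for all $t\le T$. ∎

## C Proof of Theorem 3

Points $z_1,\dots,z_n$ are *$\epsilon$-shattered* if there are thresholds $r_a$ with the following property. For every $S\subseteq[n]$, some $f\in\mathcal F$ has $f(z_a)\ge r_a+\epsilon$ for $a\in S$ and $f(z_a)\le r_a-\epsilon$ for $a\notin S$.

We use a result of [6]. Suppose the $\epsilon$-shattered sets have bounded size for each $\epsilon>0$. Then $\theta\in\mathcal F$ can be estimated to any expected $L_1(\nu)$ error from independent samples with features drawn from $\nu$ and Gaussian noise. The required sample size does not depend on $\theta$ or $\nu$. We apply this only to distributions on the finite set of keyword features.

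The first lemma adapts a counting argument from [3].

**Lemma 8** *If $\mathcal F$ has arbitrarily large $\epsilon$-shattered sets, it hides needles with gap $\epsilon$.*

*Proof:* Fix $\gamma\le\epsilon$ and a target size $n_0$. Take a shattered set of size $n$, and round the $2^n$ witnessing functions down to multiples of $\gamma$. Let $B$ be the number of grid values. Any two of the resulting vectors differ by at least $\epsilon$ in some coordinate.

A *pattern* is a set of coordinates, each with a low and a high grid value at least $\epsilon$ apart. A family of vectors *realizes* the pattern if all combinations of these values occur. We claim that any $(2nB^2)^h$ of our vectors realize at least $2^h$ patterns, counting the empty one.

The claim is clear for $h=0$. For $h\ge1$, pair up the vectors. At least $(2nB^2)^{h-1}$ pairs are separated at the same coordinate by the same two values. By induction, their low members and their high members each realize at least $2^{h-1}$ patterns, none of which uses that coordinate. A pattern realized by both families can be extended by that coordinate. This gives at least $2^h$ patterns.

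Take $h=\lfloor n/\log_2(2nB^2)\rfloor$. For large $n$, the number $2^h$ exceeds $(nB^2+1)^{n_0B}$, so some realized pattern has more than $n_0B$ coordinates. At least $n_0$ of them share a low value $\lambda$. The combinations that are high at exactly one of these coordinates give an $(\epsilon,\gamma)$-needle system of size $n_0$. ∎

The next lemma constructs an upper estimate of $\theta$ that is valid everywhere and accurate where the samples fall.

**Lemma 9** *Suppose $\mathcal F$ hides no needles. For each $\alpha\in(0,1)$, there is a sample size $n$ with the following property. From $n$ noisy samples drawn from any $\nu$, one can construct $\bar\theta:\mathcal Z\to[0,1]$ such that $\bar\theta\ge\theta$ everywhere with probability at least $1-\alpha$, and $E\int(\bar\theta-\theta)^+d\nu\le3\alpha$.*

*Proof:* Choose $n_0$ and $\gamma$ so that there is no $(\alpha,3\gamma)$-needle system of size $n_0$. Let $r=\lceil n_0\lceil1/\gamma\rceil/\alpha\rceil$. By Lemma 8 and [6], we can form an estimate $\hat\theta$ with expected $L_1(\nu)$ error at most $\alpha\gamma/r$.

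Draw $r$ further points. Let $\bar\theta$ be the pointwise supremum of those $f\in\mathcal F$ that are within $\gamma$ of $\hat\theta$ at these points, or 1 if there are none. With probability at least $1-\alpha$, the function $\theta$ is one of them. In that case $\bar\theta\ge\theta$, and every such $f$ is within $2\gamma$ of $\theta$ at the $r$ points.

Among any $r+1$ points, call one *exceptional* if some $f\in\mathcal F$ exceeds $\theta$ by more than $\alpha$ there and is within $2\gamma$ of $\theta$ at the others. Exceptional points whose $\theta$-values lie in a common interval $[\lambda,\lambda+\gamma]$ form an $(\alpha,3\gamma)$-needle system. So there are at most $n_0\lceil1/\gamma\rceil\le\alpha r$ exceptional points.

By symmetry, a fresh point from $\nu$ is exceptional with probability at most $\alpha$. Outside two events, each of probability at most $\alpha$, we therefore have $\bar\theta-\theta\le\alpha$ at the fresh point. ∎

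**Proof of Theorem 3(a).** Run the algorithm of Appendix A with $F=e$, $\Gamma=1$ and $w_i=c_{i1}$, so that $U=1$. Use the values $v_i^{t+1}=c_{i1}\bar\theta^t(z_i)$, where $\bar\theta^0=1$ and $\bar\theta^t$ is built from period $t$ as follows.

Let $\alpha=\epsilon/124$, and take $n$ from Lemma 9. Choose $n'$ so that a Poisson variable with mean $n'\alpha/2$ is at least $n$ with probability at least $1-\alpha$. Keep keyword $i$, together with one of its observations, independently with probability $\min\{1,n'c_{i1}V_i\}$. If the period is unsaturated and at least $n$ keywords are kept, apply Lemma 9 to $n$ of them, chosen and ordered at random. Otherwise set $\bar\theta^t=1$. Choose $C$ large enough that $\delta\le\epsilon/38$, $n'\le k/2$, and $3n'^2/k+p\le\alpha$.

Condition on a past for which $s^t$ is safe, and let $x_i=q_is_i^tc_{i1}$. Use the potential counts $V_i$ of Appendix A. Since $u-u^2/4\le\min\{1,u\}\le u$, the keywords are kept independently with probabilities $r_i\in[n'x_i/2,\ n'x_i]$.

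By Le Cam's inequality [15], the kept keywords are within total variation distance $\sum_ir_i^2\le3n'^2/k$ of a Poisson sample with intensities $r_i$. Given its size, that sample consists of independent draws from the distribution $\nu$ proportional to $(r_i)$. Also $x_i\le2\nu_i$. Lemma 9 now gives
$$\mathcal P\{\bar\theta^t\not\ge\theta\}\le2\alpha,\qquad E\sum_ix_i(\bar\theta^t-\theta)^+(z_i)\le8\alpha.\tag{5}$$
The second bound is immediate if $\sum_ix_i\le\alpha$. Otherwise, Lemma 9 contributes $6\alpha$, a short sample contributes $\alpha$, and saturation and the Poisson approximation together contribute $\alpha$.

Let $s^*$ attain $Z^{LP}$, and consider a regular period $t$. Necessarily $t\ge2$. We bound the effect of replacing $v^t$ by $\pi$ in $P_{v^t}(s^*)-P_{v^t}(s^{t+1})$.

- If $s^{t-1}$ is safe, use $s^{t+1}\le e^2s^{t-1}$ and apply (5) to period $t-1$. The expected increase is at most $2\alpha+8e^2\alpha\le62\alpha$.
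- If $s^{t-1}$ is unsafe, the increase is at most 2, and period $t-1$ is not regular.

By Proposition 1 and the argument for Theorem 1, the total expected loss is at most
$$3\ln H+10+18\delta T+2(\ln H+3+5pT)+62\alpha T\le5\ln H+16+\epsilon T.\qquad∎$$

**Proof of Theorem 3(b).** Let $T=\lfloor H/(8k)\rfloor$. Take an $(\epsilon,\gamma)$-needle system of size $H$ with $\gamma=\min\{\epsilon/3,\ 1/(4\sqrt{kT})\}$. For each point $z_a$, create $k$ keywords with that feature. Each costs $1/k$ and has exactly one potential click per period, arriving at a fixed time. The market size is $H$.

Run the policy with observations that all have mean $\lambda$. At most $kT$ clicks are served in $T$ periods. Hence there is a feature $z_a$ that is observed with probability at most $kT/H\le1/8$.

Now let $\theta=f_a$. Until $z_a$ is first observed, the Kullback–Leibler divergence between the two experiments is at most $kT\gamma^2/2$. By Pinsker's inequality, their total variation distance is at most $1/8$. So, with probability at least $3/4$, no click with feature $z_a$ is served, and each period earns at most $\lambda+\gamma$.

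No period earns more than $Z^{LP}=f_a(z_a)\ge\lambda+\epsilon$. The expected loss in each of the first $T$ periods is therefore at least $\frac34(\epsilon-\gamma)\ge\epsilon/2$. ∎
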